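\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[parfill]{parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\VS}{\mathsf{VS}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\avg}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}

\title{Test Errors of Interpolating Linear Classifiers Concentrate\\ for Every Distribution and Almost Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Theisen, Klusowski and Mahoney showed that, for equicorrelated data, the test errors of interpolating linear classifiers concentrate around a critical value, and they conjectured that this holds much more generally. We prove concentration for arbitrary feature maps and data distributions, in any dimension, and under any log-concave measure on the weights. The critical value is the leave-one-out error. Our main theorem bounds the mean squared distance from this value by the increment of the learning curve, plus a term that tends to zero with the sample size, uniformly over all models. Concentration therefore holds at all but a vanishing fraction of the sample sizes in any long interval. If the labels are noisy, it holds at every large sample size. Examples show that the increment cannot be removed from the bound, that its coefficient is optimal, and that the critical value must be allowed to depend on the sample. The proof rests on a Helly-type lemma for log-concave measures. It uses compactness and gives no explicit rate.
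\end{abstract}

\section{Introduction}

An over-parameterized model can fit its training set in many ways, and the worst of these fits may say little about the others. The statistical mechanics of learning therefore asks about a \emph{typical} fit, drawn at random from all of them \cite{EV}. Theisen, Klusowski and Mahoney \cite{TKM} computed the distribution of test errors among interpolating linear and random feature classifiers, and found it sharply concentrated on real and synthetic data. Their main theorem explains this when every pair of data points has the same correlation $\rho$. With $n$ training points, the test error is then asymptotically a gamma variable divided by $n$, with critical value $(1-\rho)/(n\rho)$. They conjectured that a critical value exists for general features and data, possibly under regularity conditions.

The closest later work is that of Chen and El Alaoui \cite{CE}. They confirm the conjecture, in the proportional regime, for an isotropic Gaussian mixture, for a logistic model with Gaussian features, and for variants that change the law along the signal direction. They obtain a large deviation principle and equations for the critical value. As in the earlier theory of the perceptron \cite{ST,Tal}, the structure of the data is essential: it makes the test error a function of a single overlap. For a general feature map there is no such order parameter.

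Two other lines of work are less tied to a data model. Barbier, Panchenko and S\'aenz \cite{BPS} prove concentration of multioverlaps for log-concave Gibbs measures, after a small perturbation. This does not control a discontinuous loss on a set of interpolators that may be arbitrarily thin. Campi and Garatti \cite{CG} estimate the risk of a compression scheme without distributional assumptions, but require structural properties of the scheme that are not available for a randomly drawn interpolator.

In this paper, we assume only that the data are independent and identically distributed. There is no condition on correlations, moments, margins, dimension, or the volume of the set of interpolators. We establish the following:
\begin{enumerate}
\item Test errors concentrate at almost every sample size, and at every large sample size if the labels are noisy.
\item The critical value is the leave-one-out error, so it is determined by the training set.
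\item Concentration can fail only where one additional training point makes the expected accuracy jump.
\end{enumerate}
Section \ref{sec:setup} defines the critical value, and Section \ref{sec:main} states the results. Section \ref{sec:examples} gives two examples that limit how far they can be strengthened, and Section \ref{sec:discussion} describes what remains open. Proofs are in the appendix.

\section{The Critical Value for Interpolating Classifiers}
\label{sec:setup}

\subsection{Notation and Setup}

We mostly follow the notation of \cite{TKM}. A \emph{model} consists of a measurable feature map $\phi:\R^d\to\R^N\setminus\{0\}$, a distribution $\nu$ of examples $z=(\xb,y)\in\R^d\times\{-1,1\}$, and a probability measure $\P$ on $\R^N$ with a log-concave density. The choice $\P=\mathcal N(\mathbf 0,\mathbf I)$ is equivalent to the uniform measure on the sphere used in \cite{TKM}. The margin of $z$ is $\zeta_z(\wb)=y\wb^\top\phi(\xb)$, and the test error is $\Er(\wb)=\nu\{z:\zeta_z(\wb)<0\}$. For a tuple $S$ of examples, the version space and its volume are
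\[
\VS(S)=\{\wb:\zeta_z(\wb)\ge0\text{ for all }z\in S\},\qquad Z(S)=\P(\VS(S)).
\]
We write $\pi_S=\P(\cdot\mid\VS(S))$, and $S-j$ for $S$ without its $j$th entry.

The training set $S_n=(z_1,\dots,z_n)$ is drawn i.i.d.\ from $\nu$. Expectation over $S_n$ is denoted by $\E$, and expectation over $\wb\sim\pi_{S_n}$ by $\avg{\cdot}$. The distribution of test errors is
\[
R_n(\varepsilon)=\pi_{S_n}(\Er\le\varepsilon).
\]
If the training features are linearly independent, then $Z(S_n)>0$. If $Z(S_n)=0$, there is no distribution to study, and we set every average $\avg{\cdot}$, and every $p_j$ below, to zero.

\subsection{The Leave-One-Out Error}

\begin{definition}
Let $p_j=Z(S_n)/Z(S_n-j)$ be the probability that an interpolator of the other training points classifies $z_j$ correctly. The leave-one-out error is
\[
\varepsilon_n^*=1-\frac1n\sum_{j=1}^n p_j .
\]
\end{definition}

For equicorrelated data, the calculation in \cite[Theorem 1]{TKM} gives $1-p_j$ as $(1-\rho)/(n\rho)$ to leading order, which is the critical value found there.

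It will be useful to weight the examples by a measurable function $g$ with values in $[0,1]$. Define
\begin{equation}\label{eq:defs}
A(\wb)=\int g(z)\,\one(\zeta_z(\wb)\ge0)\,\nu(dz),\qquad \widehat A=\frac1n\sum_{j=1}^n g(z_j)p_j,
\end{equation}
and
\[
a_n=\E\avg{A},\qquad V_n=\E\avg{(A-\widehat A)^2}.
\]
In the main case $g\equiv1$, the sequence $a_n$ is the learning curve, measured in accuracy, and $V_n=\E\avg{(\Er-\varepsilon_n^*)^2}$. By Chebyshev's inequality, for each $c>0$,
\begin{equation}\label{eq:cheb}
\E\big[R_n(\varepsilon_n^*-c)+1-R_n(\varepsilon_n^*+c);\ Z(S_n)>0\big]\le V_n/c^2 .
\end{equation}
Thus small $V_n$ means that $R_n$ is close to a step function at $\varepsilon_n^*$. Other choices of $g$ cover test distributions with bounded density with respect to $\nu$.

\section{Characterizing the Distribution of Test Errors in a General Model}
\label{sec:main}

Our main result controls the spread of the test errors by the gain from the last training point.

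\begin{theorem}\label{thm:main}
There is a universal sequence $\omega_n\downarrow0$ such that, for every model, every weight $g$ and every $n\ge1$,
\begin{equation}\label{eq:main}
V_n\le a_n-a_{n-1}+\omega_n .
\end{equation}
\end{theorem}

The sequence $\omega_n$ does not depend on $d$, $N$, $\phi$, $\nu$ or $\P$, so the model may change arbitrarily along a limit. Since $0\le a_n\le1$, summing \eqref{eq:main} gives our first corollary.

\begin{corollary}\label{cor:most}
For every model and all $n_0,L\ge1$,
\[
\frac1L\sum_{n=n_0+1}^{n_0+L}\E\avg{(\Er-\varepsilon_n^*)^2}\le\frac1L+\omega_{n_0}.
\]
In particular, take any sequence of models with $N\to\infty$, and let $n=\lceil\alpha N\rceil$. Then the left side of \eqref{eq:cheb}, as a function of $\alpha$, tends to zero in $L^1$ on every bounded interval of $(0,\infty)$.
\end{corollary}

Because $V_n\ge0$, the theorem also says that no weighted learning curve can drop by more than $\omega_n$ in one step. With noisy labels, a jump in accuracy would force such a drop on the opposite labels. This rules out exceptional sample sizes.

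\begin{corollary}\label{cor:noise}
Let $\lambda(\xb)=\min_y\nu(y\mid\xb)$. For every model, every $n\ge1$ and every $t\in(0,1/2]$,
\[
\E\avg{(\Er-\varepsilon_n^*)^2}\le\nu(\lambda(\xb)<t)+2\omega_n/t .
\]
\end{corollary}

Hence test errors concentrate along the full sequence $n\to\infty$, for arbitrary feature maps, whenever $\nu$ is fixed and $\lambda>0$ almost surely. The same is true in growing dimension under any fixed positive rate of random label flips. It is also true for the Gaussian mixture of \cite{TKM} with any nonsingular covariance and bounded signal-to-noise ratio, since that ratio alone determines the law of $\lambda(\xb)$.

The main geometric ingredient is the following lemma. If a narrow box carries a not too small share of the mass of an orthant, then a few of the constraints nearly determine that mass.

\begin{lemma}\label{lem:helly}
Let $0<\delta\le1/2$, $\gamma=\delta^7/1200$ and $\ell\le k$. Let $m$ be a finite log-concave measure on $\R^\ell$ whose coordinate marginals have no atoms, and let $B=\prod_{j\le\ell}[c_j,e^\gamma c_j]$ with all $c_j>0$. If
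\[
m\{v:v_j\ge0\text{ for all }j\}<e^{\gamma k}m(B),
\]
then there is a set $I$ of at most $\delta k$ coordinates such that $m\{v:v_j\ge0\text{ for all }j\in I\}\le e^{\delta k}m(B)$.
\end{lemma}

This is in the spirit of the quantitative Helly theorem of B\'ar\'any, Katchalski and Pach \cite{BKP}. The box hypothesis allows us to retain far fewer constraints than the dimension.

To prove Theorem \ref{thm:main}, we fix all but $k$ training points, where $1\ll k\ll n$. Each of the remaining margins splits into a shared part, which is nearly low-dimensional, and an independent private part. This step adapts the conditioning idea of the pinning lemma \cite{Mon,RT}. Removing all $k$ points can enlarge the version space without bound, even if removing any one has a bounded effect. Lemma \ref{lem:helly} shows that constraints on $\delta k$ of the shared parts suffice to control this growth. These constraints define a prior with a short description. A change of measure in the style of sample compression \cite{LW} and PAC-Bayes analysis \cite{McA} then shows that $\widehat A$ is asymptotically at most the \emph{harmonic} mean of $A$. Finally, $\E\widehat A=a_{n-1}$, and the gap between the arithmetic and harmonic means controls the variance.

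\section{Two Synthetic Examples}
\label{sec:examples}

In both examples $g\equiv1$, and we describe the data by their margins.

\textbf{Observation 1: The increment in \eqref{eq:main} is necessary, with coefficient one.}
Fix $n$ and $b>0$. Under $\P$, let $w_0$ have density proportional to $e^{nw_0}$ on $[0,b]$, and let $w_1,\dots,w_L$ be standard exponentials, all independent. An example has margin $w_i-w_0$, with $i$ uniform on $\{1,\dots,L\}$. In the limit $L\to\infty$, the training indices are distinct, $A=e^{-w_0}$, and each training point multiplies the density of $w_0$ by $e^{-w_0}$. So $w_0$ is uniform under $\pi_{S_n}$, and $\widehat A=a_{n-1}=\avg{1/A}^{-1}$. Therefore
\[
0<a_n-a_{n-1}=\avg{(A-\widehat A)^2/A}\le e^bV_n,
\]
and none of these quantities depends on $n$. Concentration can thus fail at any prescribed sample size. Taking $b$ small shows that $a_n-a_{n-1}$ cannot be multiplied by a constant less than one in \eqref{eq:main}.

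\textbf{Observation 2: The critical value can remain random.}
Let $\P$ be standard Gaussian on $\R^{2n+1}$, so that $n/N\to1/2$. With probability $1/n$ an example has margin $-w_0$. Otherwise it has margin $w_0+w_i$, with $i$ uniform on $\{1,\dots,2n\}$. If $r$ distinct indices occur in the sample, then $r/2n\to1-e^{-1/2}$ in probability, and $\Er=e^{-1/2}\Phi(-w_0)+o(1)$, where $\Phi$ is the normal distribution function. The conditional density of $w_0$ is proportional to $e^{-w_0^2/2}\Phi(w_0)^r$, restricted to $w_0\le0$ if the rare example was drawn. So $w_0\to0$ if it was drawn, and $w_0\to\infty$ if not. The test errors concentrate at $e^{-1/2}/2$ with probability tending to $1-1/e$, and at $0$ otherwise.

The conjecture of \cite{TKM} asks for a deterministic limit $\varepsilon^*(\alpha)$. By Observation 2, that part does require regularity conditions. Corollary \ref{cor:most} shows that concentration itself, averaged over $\alpha$, requires none. The measure in Observation 1 is not Gaussian, which leaves room for the following strengthening. We have not proved it.

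\begin{conjecture}
For $\P=\mathcal N(\mathbf 0,\mathbf I)$, we have $V_n\to0$ uniformly over all feature maps and data distributions, including those with noiseless labels.
\end{conjecture}

\section{Discussion and Conclusion}
\label{sec:discussion}

We have shown that a typical test error among interpolating linear classifiers is a consequence of convexity and independent sampling. The result does not say that this error is small. Indeed, \cite{CE} finds that efficient algorithms can do considerably better than a typical interpolator. We close with two questions.

\textbf{Rates and fluctuations.}
Our proof gives no explicit bound on $\omega_n$. In particular, it does not recover the gamma law of \cite{TKM} at scale $1/n$, or the exponential estimates of \cite{CE}, in the models where those hold. We do not know whether $\omega_n$ can be taken polynomially small.

\textbf{Trained features.}
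Since there is no restriction on $N$, the theorem applies to random feature models and linearized networks of any width, conditionally on their initialization. When the hidden layers are trained, the version space is no longer convex, and both Lemma \ref{lem:helly} and the splitting of the margins would need replacements.

\appendix
\section{Technical Results}

A finite measure $m$ is log-concave if $m(sD+(1-s)D')\ge m(D)^sm(D')^{1-s}$ for compact sets $D,D'$ and $0<s<1$. We use three known facts.
\begin{itemize}
\item[(L1)] \cite{Pre,Bor} A measure with a log-concave density is log-concave. Log-concavity is preserved by restriction to convex sets, affine maps and weak limits. The measure of the sections of a convex set is a log-concave function of the parameter. A log-concave law on $\R$ is a point mass or has a log-concave density.
\item[(L2)] \cite[Section 5]{LV} A real log-concave variable $X$ with standard deviation $s>0$ has density at most $1/s$, and $\Pr(|X|>t\|X\|_2)\le e^{1-t}$.
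\item[(L3)] \cite{Kla} If $X$ is log-concave in $\R^L$, $L\ge2$, with identity covariance, then $\operatorname{Var}f(X)\le C\log L\cdot\E\|\nabla f(X)\|_2^2$ for Lipschitz $f$, with $C$ universal. By rescaling, this also holds for a diagonal covariance with entries at most one.
\end{itemize}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:noise}}

Let $\omega_n$ be the supremum of $(V_{n'}-a_{n'}+a_{n'-1})_+$ over all models, all weights and all $n'\ge n$. We must show that $\omega_n\to0$. Take any sequence of models and weights, with sample sizes tending to infinity, and form its ultraproduct along a nonprincipal ultrafilter.

We recall the terminology; see \cite[Chapters 1 and 3]{AFHL}, and \cite{ES} for a similar use in combinatorics. An \emph{internal} object is one given by a sequence of ordinary objects, and (L1)--(L3) hold for internal objects. A hyperreal number is \emph{finite} if its absolute value is bounded by a real number. Its standard part, $\st$, is its limit along the ultrafilter. It is \emph{appreciable} if it is finite and its standard part is nonzero.

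Each internal probability measure induces a countably additive \emph{Loeb measure}, denoted by the same letter. Internal functions are replaced by their standard parts when regarded as random variables. We write $\nu^k$ for the Loeb measure of the internal product. Keisler's Fubini theorem says that a nonnegative measurable function on such a product has almost all sections measurable and can be integrated iteratively, in any order. The functions of the data used below are built from internal functions by standard parts, Borel operations, integration and countable limits, and so are measurable.

From now on $n$ is an infinite hyperinteger, and $d,N$ are hyperintegers. Other counters and parameters are standard unless declared internal. The main work is the following.

\begin{proposition}\label{prop:harmonic}
In the ultraproduct, almost surely on $\{Z(S_n)>0\}$, we have $\widehat A\le\avg{1/A}^{-1}$.
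\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\widehat A>0$, the proposition and $A\le1$ give
\[
\avg{(A-\widehat A)^2}\le\avg{(A-\widehat A)^2/A}=\avg A-2\widehat A+\widehat A^2\avg{1/A}\le\avg A-\widehat A .
\]
The outer inequality also holds if $\widehat A=0$. By symmetry, and by integrating over $z_n$,
\[
\E\widehat A=\E[g(z_n)p_n]=a_{n-1}.
\]
Hence $\st(V_n-a_n+a_{n-1})\le0$. The sequence of models was arbitrary, so $\omega_n\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
Here we work in an ordinary model. Let $D=\{\lambda\ge t\}$ and
\[
g(\xb,y)=t\,\one_D(\xb)\big(1/\nu(y\mid\xb)-1\big)\in[0,1].
\]
Let $A',a'_n$ correspond to this weight, and $A,a_n$ to the weight $1$. For $\P$-almost every $\wb$, exactly one label has nonnegative margin at almost every $\xb$. Therefore $\nu(D)\le A+A'/t\le1$. With $s_n=\Pr(Z(S_n)>0)$, this gives
\[
a_n+a'_n/t\le s_n\le s_{n-1},\qquad a_{n-1}+a'_{n-1}/t\ge s_{n-1}\nu(D).
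\]
Theorem \ref{thm:main} gives $a'_{n-1}-a'_n\le\omega_n$, so $a_n-a_{n-1}\le1-\nu(D)+\omega_n/t$. Now apply Theorem \ref{thm:main} with weight $1$.
\end{proof}

\subsection{Rescaling the version space}
\label{app:charts}

Fix $k\ge1$ and write $S_n=(T,S_0)$, where $T=(z_1,\dots,z_k)$. Fix $S_0$ with $Z(S_0)>0$, and let $\mu$ be the internal restriction of $\P$ to $\VS(S_0)$. The values of $\mu$ are always treated as hyperreals. Put $Z_T=\mu(\VS(T))$. This may be an infinitesimal fraction of $Z(S_0)$, so we magnify $\mu$ near $\VS(T)$.

Suppose $Z_T>0$. Let $Y(\wb)$ be the vector of the $k$ margins of $T$, each centered and divided by its internal standard deviation $s_j$ under $\pi_{S_n}$. Write $|Y|$ for its maximum norm. The function
\[
t\mapsto\log\mu(\zeta_{z_j}\ge-ts_j\text{ for all }j\le k)
\]
is concave. By (L2), its value at a small $-t<0$ is at least $\log Z_T+\log(1-kt)$. Since the margins have nonnegative means, it follows that
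\begin{equation}\label{eq:growth}
\mu(|Y|\le t)\le e^{kt}Z_T\qquad\text{for all internal }t\ge0 .
\end{equation}
Let $\tilde\pi$ be the internal log-concave probability measure proportional to $e^{-2k|Y|}\mu$. By \eqref{eq:growth}, its normalizing constant is an appreciable multiple of $Z_T$, and $Y$ is finite $\tilde\pi$-almost surely. Define the $\sigma$-finite measure $m=c\,e^{2k|Y|}\tilde\pi$, with $c$ chosen so that for internal sets $D$,
\[
m(D)=\lim_{t\to\infty}\st\big(\mu(D\cap\{|Y|\le t\})/Z_T\big).
\]
We call $m$ the \emph{chart} of $T$. An internal convex set $K$ \emph{fits} $m$ if $0<m(K)<\infty$. For example, $m(\VS(T))=1$.

\begin{lemma}\label{lem:fit}
Let $m$ be the chart of $T$, and let $K$ be an internal convex set.
\begin{itemize}
\item[(a)] $K$ fits $m$ if and only if, for some integer $\tau\ge1$,
\begin{equation}\label{eq:criterion}
m(K\cap\{|Y|\le\tau\})>2\,m(K\cap\{\tau<|Y|\le4\tau\}).
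\end{equation}
In that case $m(D)=\st(\mu(D)/Z_T)$ for every internal $D\subseteq K$.
\item[(b)] Suppose $K$ fits $m$, and $K'$ is an internal convex subset or superset of $K$ with $\mu(K')/\mu(K)$ appreciable. Then $K'$ fits $m$.
\item[(c)] If $K$ fits two charts, these charts are proportional.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $K$ fits $m$, then \eqref{eq:criterion} holds for large $\tau$. Conversely, assume \eqref{eq:criterion}. The internal function $F(v)=\mu(K\cap\{|Y-v|\le\tau\})/Z_T$ is log-concave, $F(0)$ is appreciable, and $F(v)\le F(0)/2$ when $|v|=3\tau$. Hence $F(v)\le2^{-|v|/3\tau}F(0)$ for all internal $v$ with $|v|\ge3\tau$. Summing over the internal lattice of spacing $2\tau$ shows that $\mu(K)/Z_T$ is finite and that $\st(\mu(K\cap\{|Y|>t\})/Z_T)\to0$ as $t\to\infty$. Both claims follow.

(b) For subsets, use (a). For supersets, $m(K)\le m(K')\le\st(\mu(K')/Z_T)<\infty$.

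(c) Use primes for the second chart. By (a), $Z_T/Z_{T'}$ is appreciable. For large $t$, the convex set $\{|Y'|\le t\}$ contains at least half of the $\mu$-mass of $K$, and by \eqref{eq:growth} its own mass is a finite multiple of $Z_T$. It therefore fits $m$. By (a), $m'=\st(Z_T/Z_{T'})\,m$ on this set. By symmetry the same identity holds on $\{|Y|\le t\}$. Let $t\to\infty$.
\end{proof}

Call $T$ \emph{soft} if $Z_T>0$ and $p_1,\dots,p_k$ are all appreciable.

\begin{lemma}\label{lem:countable}
There is a countable list of pairwise non-proportional charts, depending only on $S_0$, such that for almost every soft $T$ the set $\VS(T)$ fits one of them.
\end{lemma}

\begin{proof}
Write $T\sim T'$ if all the tuples $(z'_1,\dots,z'_j,z_{j+1},\dots,z_k)$, $0\le j\le k$, are soft. We can then pass from $T'$ to $T$ by deleting and adding one point at a time. Lemma \ref{lem:fit}(b) shows that $\VS(T)$ fits the chart of $T'$.

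Let $D_k$ be the set of soft tuples. Let $D_{j-1}$ consist of the soft tuples for which resampling coordinate $j$ leads into $D_j$ with positive probability. By Fubini's theorem and downward induction, each $D_j$ has full measure in $D_k$. For almost every $T\in D_0$, resampling the coordinates in order gives $\nu^k\{T':T\sim T'\}>0$.

Choose countably many $T'$ for which the sets $\{T:T\sim T'\}$ are measurable and their union has the largest possible measure. If the uncovered soft tuples had positive measure, Fubini's theorem would provide a further $T'$ that increases the measure of the union. Take the charts of the chosen $T'$, and keep one from each proportionality class.
\end{proof}

\subsection{Shared and private parts of a margin}

Let $J=(z'_1,\dots,z'_n)$ be an auxiliary i.i.d.\ sample from $\nu$, independent of $S_n$. For standard $M$, let $\mathcal V_M$ be the internal linear span of $1,\zeta_{z'_1},\dots,\zeta_{z'_M}$.

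Let $\pi$ be an internal probability measure with a log-concave density. If an internal affine function is finite with positive $\pi$-probability, then by (L2) its internal standard deviation and mean are finite. It is then finite almost surely, and its moments commute with standard parts. Let $\mathcal H^\pi$ be the closure in $L^2(\pi)$ of the standard parts of such functions in $\bigcup_M\mathcal V_M$. Internal Gram--Schmidt gives a countable orthonormal basis of $\mathcal H^\pi$. By (L1), any finitely many elements of $\mathcal H^\pi$ have a log-concave joint law.

For an example $z$, let $\bar\zeta_z$ be its margin, standardized internally under $\pi$. Let $\kappa_z\in[-\infty,\infty]$ be the standard part of the ratio of the mean of $\zeta_z$ to its standard deviation. Decompose
\[
\bar\zeta_z=\xi_z+\eta_z,\qquad \xi_z\in\mathcal H^\pi,\quad\eta_z\perp\mathcal H^\pi .
\]
These are the shared and private parts. Up to a null set, $\VS(z)=\{\xi_z+\eta_z\ge-\kappa_z\}$. Define
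\[
\Psi_z(t)=\pi(\eta_z\ge-\kappa_z-t),\qquad\psi_z=\Psi_z(\xi_z).
\]
The function $\Psi_z$ is nondecreasing and log-concave.

\begin{lemma}\label{lem:indep}
Fix $\pi$. For almost every $J$, the following holds. For every countably generated $\sigma$-field $\mathcal G$ of Loeb sets, every $r$, and almost every $(z_1,\dots,z_r)$, the objects $\mathcal G,\eta_{z_1},\dots,\eta_{z_r}$ are independent under $\pi$.
\end{lemma}

\begin{proof}
Let $\eta_z^M$ be the internal residual of $\bar\zeta_z$ after projection onto $\mathcal V_M$. These residuals have norm at most one, so
\[
\|\eta_z^M\|_2^2-\|\eta_z^{M+1}\|_2^2\ge\operatorname{Cov}_\pi\big(\eta_z^M,\eta^M_{z'_{M+1}}\big)^2 .
\]
Average over $z$ and $J$, and sum over $M$. For independent $z,\tilde z,J$ this gives $\sum_M\E\operatorname{Cov}_\pi(\eta^M_z,\eta^M_{\tilde z})^2\le1$. Since $\eta_z^M\to\eta_z$ in $L^2(\pi)$, we have $\operatorname{Cov}_\pi(\eta_z,\eta_{\tilde z})=0$ almost surely.

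Fix $J$ for which this holds for almost every pair. For almost every $L$-tuple, $(\eta_{z_1},\dots,\eta_{z_L})$ is log-concave with a diagonal covariance whose entries are at most one. Fix a Loeb set $D$ and a bounded $1$-Lipschitz function $f$, and put $c(z)=\operatorname{Cov}_\pi(\one_D,f(\eta_z))$. By (L3),
\[
\sum_{i\le L}c(z_i)^2=\operatorname{Cov}_\pi\Big(\one_D,\sum_{i\le L}c(z_i)f(\eta_{z_i})\Big)\le\Big(C\log L\sum_{i\le L}c(z_i)^2\Big)^{1/2}.
\]
Thus $\int c^2\,d\nu\le C(\log L)/L$ for every $L\ge2$, and $c=0$ almost everywhere. Using countably many $D$ and $f$, we find that $\eta_z$ is independent of $\mathcal G$ for almost every $z$. Adjoin $\eta_{z_1}$ to $\mathcal G$ and continue by induction, using Fubini's theorem.
\end{proof}

Apply this lemma to the measure $\tilde\pi$ of each listed chart $m$, and fix a $J$ that works for all of them. For a given chart, let $\mathcal G$ be generated by the basis of $\mathcal H^{\tilde\pi}$, the function $A$, and the sets $\{|Y|\le t\}$ for rational $t$. Then almost every tuple $R$, of any length, satisfies
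\begin{equation}\label{eq:product}
m(D\cap\VS(R))=\int_D\prod_{z\in R}\psi_z\,dm\qquad\text{for all }D\in\mathcal G .
\end{equation}

We also need versions of these objects that do not refer to $k$ or to a chart. For a training index $j$, let $\xi_j,\kappa_j,\Psi_j,\psi_j$ be the objects attached to $z_j$ under the measure $\pi_{S_n-j}$.

\begin{lemma}\label{lem:agree}
Let $m$ be a listed chart. For almost every soft $T$ such that $\VS(T)$ fits $m$, and each $j\le k$, the following hold $\pi_{S_n-j}$-almost surely: $\xi_j$ is an increasing affine function of the chart's $\xi_{z_j}$, and $\psi_j$ equals the chart's $\psi_{z_j}$. Moreover,
\begin{equation}\label{eq:inverse}
\avg{1/\psi_j}\le1/p_j .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:fit}, $\pi_{S_n}=m(\cdot\mid\VS(T))$ and $\pi_{S_n-j}=m(\cdot\mid\VS(T-j))$. In particular $\pi_{S_n-j}\ll\tilde\pi$, so an internal affine function has finite norm under one of these two measures exactly when it does under the other. The ratio of the two norms attains its internal maximum and minimum, which are therefore appreciable. Hence the two spaces $\mathcal H$ consist of the same functions.

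The density of $\pi_{S_n-j}$ with respect to $\tilde\pi$ depends only on $\mathcal G$ and on the $\eta_{z_i}$ with $i\ne j$, $i\le k$. By Lemma \ref{lem:indep}, $\eta_{z_j}$ keeps its law under $\pi_{S_n-j}$ and remains independent of $\mathcal G$. So $\xi_{z_j}+\eta_{z_j}$ is still the orthogonal decomposition. The two standardizations of the margin differ by an increasing affine map, which does not change $\psi$. Finally, by \eqref{eq:product},
\[
\int_{\VS(T)}\psi_{z_j}^{-1}\,dm\le\int\prod_{i\le k,\ i\ne j}\psi_{z_i}\,dm=m(\VS(T-j)).\qedhere
\]
\end{proof}

We use the affine relation in Lemma \ref{lem:agree} to regard $\xi_j$ as defined on the whole chart, where $\Psi_j(\xi_j)=\psi_{z_j}$.

For a tuple $R=(z_1,\dots,z_r)$ and $u\in(0,\infty)^r$, define in each listed chart
\[
W(R,u)=\{\psi_{z_i}>e^{-u_i}\text{ for all }i\le r\}.
\]
The next lemma shows that $R$ and $u$ identify the chart. Its index will therefore not have to be included in a union bound.

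\begin{lemma}\label{lem:unique}
For almost every $R$ and every $u$, at most one listed chart satisfies $0<m(W(R,u))<\infty$.
\end{lemma}

\begin{proof}
If $R$ is empty, apply Lemma \ref{lem:fit}(c) to the whole space. Otherwise, suppose $m$ satisfies the condition, and let $F(t)=m(W(R,u+t\one))$. Restricting $m$ to $\{|Y|\le s\}$ and using (L1) shows that $F$ is an increasing limit of log-concave functions. We have $F(0)<\infty$, and $F(-t_0)>0$ for some $t_0>0$. Thus $F$ grows at most exponentially, and for all large integers $L$,
\[
0<\int\prod_{i\le r}\psi_{z_i}^L\,dm\le F(0)+\sum_{t=0}^\infty e^{-Lt}F(t+1)<\infty .
\]
Consequently, for some integer $\tau$,
\begin{equation}\label{eq:open}
\int_{|Y|\le\tau}\prod_i\psi_{z_i}^L\,dm>2\int_{\tau<|Y|\le4\tau}\prod_i\psi_{z_i}^L\,dm .
\end{equation}

Suppose a second chart, denoted by primes, also satisfies the condition, and use the same $L$ for both. The map $z\mapsto(\psi_z,\psi'_z)$ takes values in the separable space $L^1(\mathcal G,\tilde\pi)\times L^1(\mathcal G',\tilde\pi')$. It is weakly measurable by \eqref{eq:product}, and hence measurable. Outside one null set of examples, for all of the countably many pairs of charts, its value lies in the support of its law. We may therefore replace each $z_i$ by $L$ examples whose images are arbitrarily close to that of $z_i$. The possible replacements have positive measure, so we can choose the resulting tuple $R'$ to satisfy \eqref{eq:product} in both charts.

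The factors in \eqref{eq:open} lie in $[0,1]$, and $dm/d\tilde\pi$ is bounded on $\{|Y|\le4\tau\}$. The strict inequality therefore survives the replacement in both charts. It becomes \eqref{eq:criterion} for $K=\VS(R')$. By Lemma \ref{lem:fit}, the two charts are proportional, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:harmonic}}

Fix $0<\delta\le1/2$, let $\gamma$ be as in Lemma \ref{lem:helly}, and put
\[
\beta=\gamma\delta^2/32,\qquad A_\delta=A+\delta,\qquad h=\avg{1/A_\delta}^{-1}.
\]
We now identify $p_j$ and $g(z_j)$ with their standard parts. Entropies are taken under $\pi_{S_n}$.

\textbf{Step 1: Discretizing the shared parts.}
Let $j$ be an index with $p_j>0$. Let $u_j(\wb)$ be the least multiple of $\beta$ that is strictly larger than $-\log\psi_j(\wb)$, so that
\begin{equation}\label{eq:round}
e^{-u_j}<\psi_j\le e^{\beta-u_j}.
\end{equation}
Call $j$ \emph{trivial} if $\xi_j$ is constant or $\kappa_j=\infty$. Then $\psi_j$ is constant, and we set $\Gamma_j=u_j$. Otherwise $\theta_j=\inf\{t:\Psi_j(t)>e^{-u_j}\}$ is finite, $\xi_j>\theta_j$ almost surely, and we set
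\[
\Gamma_j=\big(u_j,\ \lfloor\beta^{-1}\log(\xi_j-\theta_j)\rfloor\big).
\]

For almost every $(S_n,J)$, the entropy $H(\Gamma_j)$ is finite. Indeed, $u_j$ has finite mean by \eqref{eq:inverse} with $k=1$, so it has finite entropy. Conditionally on $u_j$, the variable $\xi_j-\theta_j$ is positive and log-concave. A positive log-concave $X$ with mean one and standard deviation $s$ satisfies
\[
\Pr(X\le t)\le\min(t/s,4s^2)\le2t^{2/3}\qquad(t\le1/2),
\]
by (L2) and Chebyshev's inequality. So $\E|\log X|$ is bounded by a universal constant. Hence $H(\Gamma_j\mid u_j)$ is bounded in terms of $\beta$.

Let $\Xi_M$ record the first $M$ basis elements of $\mathcal H^{\pi_{S_n}}$, clipped to $[-M,M]$ and rounded down to multiples of $2^{-M}$. It takes at most $C_M$ values, where $C_M$ depends only on $M$. These partitions increase and generate the $\sigma$-field of $\mathcal H^{\pi_{S_n}}$. Since $\pi_{S_n}\le\pi_{S_n-j}/p_j$, the function $\xi_j$ belongs to that space. Therefore $H(\Gamma_j\mid\Xi_M)\downarrow0$. Define
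\[
f_j=g(z_j)\,p_j\,\one\big(p_j\ge\delta,\ H(\Gamma_j\mid\Xi_M)\le\beta\big).
\]
This is a measurable function of $z_j$, $J$ and the unordered remaining training points. It does not depend on $k$. Let $\bar f_M$ be its integral over $j$ with respect to the Loeb measure of the uniform distribution on $\{1,\dots,n\}$. By symmetry and monotone convergence,
\begin{equation}\label{eq:limitM}
\lim_{M\to\infty}\bar f_M\ge\widehat A-\delta\qquad\text{almost surely.}
\end{equation}

\textbf{Step 2: A family of priors.}
Fix $M$, take $k\ge\beta^{-1}\log C_M$, and fix $S_0$ and $J$ as in the previous two subsections. Put $L=\lceil\beta^{-1}\log(9/\delta^2)\rceil$. Let $\mathcal C$ be the set of pairs $(I,u)$, where $I\subseteq\{1,\dots,k\}$ has at most $\delta k$ elements and $u=(u_j)_{j\in I}$ consists of positive multiples of $\beta$ with sum at most $\beta Lk$. Then
\begin{equation}\label{eq:count}
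|\mathcal C|\le\sum_{r\le\delta k}\binom kr\binom{Lk}r\le(e^2L/\delta^2)^{\delta k}.
\end{equation}
For $(I,u)\in\mathcal C$, let $Q_{I,u}=m(\cdot\mid W(T_I,u))$, where $T_I=(z_j)_{j\in I}$ and $m$ is the chart identified by Lemma \ref{lem:unique}. If there is no such chart, let $Q_{I,u}=0$. This measure depends on $T$ only through $T_I$. Set
\[
\Lambda_{I,u}(T)=\int\prod_{j\le k,\ j\notin I}\frac{g(z_j)\,\one(\zeta_{z_j}(\wb)\ge0)}{A_\delta(\wb)}\,Q_{I,u}(d\wb).
\]
By \eqref{eq:product}, this is almost everywhere a Borel function of the $g(z_j)$ and of the $\psi_{z_j}$ in the listed charts, so it is measurable. Integrating first over the points outside $I$ and using \eqref{eq:defs} gives
\begin{equation}\label{eq:upper}
\int\Lambda_{I,u}\,d\nu^k\le1 .
\end{equation}

\textbf{Step 3: These priors cover a fixed share of the version space.}
We claim that for almost every $T$ with $\prod_{j\le k}f_j>0$,
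\begin{equation}\label{eq:lower}
\sum_{(I,u)\in\mathcal C}\Lambda_{I,u}(T)\ge\frac{\delta^2}8\,e^{-3\delta k}\,\delta^{\delta k}\prod_{j\le k}\frac{f_j}h .
\end{equation}
Such a $T$ is soft. By Lemma \ref{lem:countable}, we may assume that $\VS(T)$ fits a listed chart $m$. We may also assume that \eqref{eq:product} and Lemmas \ref{lem:agree} and \ref{lem:unique} apply. Rescale $m$ so that its restriction to $\VS(T)$ is $\pi=\pi_{S_n}$.

Let $U=\frac1k\sum_{j\le k}p_j/\psi_j$. By \eqref{eq:inverse}, $\avg U\le1$. Let $E_1=\{U\le(1+\delta)h/A_\delta\}$. The function $h/A_\delta$ has mean one, and its integral outside $E_1$ is at most $1/(1+\delta)$. Since it is bounded by $2/\delta$, we get $\pi(E_1)\ge\delta^2/4$.

Next, $\Gamma=(\Gamma_1,\dots,\Gamma_k)$ satisfies
\[
H(\Gamma)\le\log C_M+\sum_{j\le k}H(\Gamma_j\mid\Xi_M)\le2\beta k .
\]
Let $D(\wb)$ be the level set of $\Gamma$ in the chart that contains $\wb$. By Markov's inequality, $\pi(D(\wb))>e^{-\gamma k/2}$ except on a set of probability at most $4\beta/\gamma=\delta^2/8$. Let $E$ be the part of $E_1\cap\VS(T)$ where this inequality holds. Then $\pi(E)\ge\delta^2/8$.

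Fix $\wb\in E$, freeze $u=(u_j)_{j\le k}$ and the $\theta_j$ at their values for $\wb$, and write $\|u\|=\sum_ju_j$. By \eqref{eq:product} and \eqref{eq:round},
\begin{equation}\label{eq:volumes}
m(W(T,u))\le e^{\|u\|},\qquad \pi(D(\wb))\le e^{\beta k-\|u\|}\,m(D(\wb)).
\end{equation}
Since $\beta<\gamma/2$, it follows that $m(W(T,u))<e^{\gamma k}m(D(\wb))$.

Trivial indices impose no constraint on $W(T,u)$. For the others, use the coordinates $v_j=\xi_j-\theta_j$, which have no atoms under $m$. In these coordinates $W(T,u)$ is the positive orthant, up to a null set, and $D(\wb)$ lies in a box $\prod_j[c_j,e^\gamma c_j]$. For all large integers $t$, Lemma \ref{lem:helly} applies to the image of $m$ restricted to $\{|Y|\le t\}$. Some set $I$ occurs for infinitely many $t$. For this set, $|I|\le\delta k$ and
\begin{equation}\label{eq:compressed}
0<m(W(T_I,u_I))\le e^{\delta k}\,m(W(T,u))\le e^{\delta k+\|u\|}.
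\end{equation}
We choose $I$ to depend only on $\Gamma(\wb)$. By Lemma \ref{lem:unique}, $m$ is the chart used to define $Q_{I,u_I}$.

By \eqref{eq:round} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
e^{\|u\|}\le e^{\beta k}\,U(\wb)^k\Big/\prod_{j\le k}p_j .
\end{equation}
As $U\le3/\delta$ on $E$ and $p_j\ge\delta$, we have $\|u\|\le k\log(9/\delta^2)$. So $(I,u_I)\in\mathcal C$.

Split $E$ according to the value of $(I,u_I)$. Each piece lies in $\VS(T)\cap W(T_I,u_I)$, where $m=\pi$. Restrict the integral defining $\Lambda_{I,u_I}$ to the corresponding piece, and use \eqref{eq:compressed}, \eqref{eq:amgm} and $g\le1$. This gives
\[
\sum_{\mathcal C}\Lambda_{I,u}(T)\ge e^{-2\delta k}\prod_{j\le k}f_j\int_E\frac{A_\delta^{|I|}}{(UA_\delta)^k}\,d\pi .
\]
On $E$ we have $UA_\delta\le e^\delta h$ and $A_\delta^{|I|}\ge\delta^{\delta k}$. This proves \eqref{eq:lower}.

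\textbf{Step 4: Taking moments.}
Combine \eqref{eq:count}, \eqref{eq:upper} and \eqref{eq:lower}, and integrate over $S_0$ and $J$. Since $L$ is bounded by a fixed power of $1/\delta$, there is a universal $C$ such that
\[
\E\Big[\prod_{j\le k}\frac{f_j}h;\ Z(S_n)>0\Big]\le8\delta^{-2}e^{Ck\delta\log(1/\delta)}.
\]
Because $n$ is infinite, $k$ independent uniform indices are almost surely distinct. By symmetry of the sample, the left side therefore equals $\E[(\bar f_M/h)^k;\ Z(S_n)>0]$. The bound holds for all large $k$, so
\[
\bar f_M\le h\,e^{C\delta\log(1/\delta)}\qquad\text{almost surely on }\{Z(S_n)>0\}.
\]
Let $M\to\infty$ and use \eqref{eq:limitM}. Then let $\delta\downarrow0$ along a sequence, so that $h\downarrow\avg{1/A}^{-1}$. \qed

\subsection{Proof of Lemma \ref{lem:helly}}

This argument takes place in ordinary Euclidean space. Rescale the coordinates so that every $c_j=1$. For a set $I$ of coordinates, put
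\[
\Delta(I)=\log\frac{m(v_I\ge0)}{m(B)},\qquad q_j=1-e^{\Delta(I)-\Delta(I\setminus\{j\})}\quad(j\in I).
\]
Thus $q_j$ is the probability that constraint $j$ fails, given the other constraints in $I$. We first show that
\begin{equation}\label{eq:essential}
\sum_{j\in I}q_j\le3\Delta(I)+4\gamma k .
\end{equation}

Write $\Delta=\Delta(I)$, and let $X$ have the law of $v_I$ under $m(\cdot\mid v_I\ge0)$. The function $t\mapsto\log m(v_I\ge t)$ on $\R^I$ is concave, nonincreasing, and finite near $0$. Let $-\sigma$ be a supergradient at $0$. Then $\sigma\ge0$ and
\begin{equation}\label{eq:tail}
\Pr(X\ge t)\le e^{-\sigma^\top t}\qquad\text{for all }t\in\R^I .
\end{equation}
Let $B_I=[1,e^\gamma]^I$ and $B_0=[0,1]^I$. Since $\Pr(X\in B_I)\ge e^{-\Delta}$, \eqref{eq:tail} gives $\sigma^\top\one\le\Delta$. By log-concavity and \eqref{eq:tail},
\[
\Pr(2X\in B_I+t+B_0)\ge e^{-\Delta/2}\Pr(X\in t+B_0)^{1/2}\ge e^{-\Delta/2}\,e^{\sigma^\top t/2}\Pr(X\in t+B_0).
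\]
Integrate over $t\in\R^I$. The left side gives the volume of $B_I+B_0$, which is $e^{\gamma|I|}$. The right side gives $e^{-\Delta/2}\,\E e^{\sigma^\top(X-X_0)/2}$, with $X_0$ independent and uniform on $B_0$. By Jensen's inequality,
\begin{equation}\label{eq:sigma}
\sigma^\top\E X\le\Delta+\tfrac12\sigma^\top\one+2\gamma|I|\le\tfrac32\Delta+2\gamma k .
\end{equation}

Now suppose $q_j>0$, and let $f$ be the density of $v_j$ under $m(\cdot\mid v_{I\setminus\{j\}}\ge0)$. Zero is interior to its support, so $\sigma_j=f(0)/(1-q_j)$. The distribution function of $f$ is log-concave, which gives $f(t)\le f(0)/q_j$ for almost every $t\ge0$. Hence the nonnegative variable $X_j$ has density at most $\sigma_j/q_j$, and so $\E X_j\ge q_j/(2\sigma_j)$. Together with \eqref{eq:sigma}, this proves \eqref{eq:essential}.

Start from $I=\{1,\dots,\ell\}$. As long as $|I|>\delta k$, delete an index with the smallest $q_j$. Put $G(I)=\Delta(I)+2\gamma k$, so that initially $G\le3\gamma k$. Suppose $G(I)\le\delta k/6$ before a deletion. By \eqref{eq:essential}, the deleted index has $q_j\le3G(I)/|I|\le1/2$. Therefore
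\[
G(I\setminus\{j\})=G(I)-\log(1-q_j)\le G(I)\Big(1+\frac6{|I|}\Big)\le G(I)\Big(\frac{|I|+1}{|I|}\Big)^6 .
\]
The product telescopes. By induction, at every stage,
\[
G\le3\gamma k\Big(\frac{k+1}{\lfloor\delta k\rfloor+1}\Big)^6\le192\,\gamma k\,\delta^{-6}\le\frac{\delta k}6 .
\]
The final set has $|I|\le\delta k$ and $\Delta(I)\le\delta k$. \qed

\end{document}
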